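# Perfectly Invisible Attacks and Optimal Defenses for Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) showed that a two-sample test (TST) can be fooled by an attacker who sees both samples and slightly perturbs one of them. This paper asks what such an attacker can do if the attack must be *perfectly invisible*, meaning that the perturbed set is still an exact IID sample from its original distribution. Such attacks affect no one-sample procedure, yet they can make two-sample testing as hard as learning. First, for Gaussian data and an arbitrary set of mean differences, we determine the sample complexity under attack, with a sharp constant at small levels. Furthermore, for an arbitrary set of means in $\mathbb R^d$, we prove that robust testing and learning need the same number of samples, up to a factor $O(\log d)$ and a constant change in accuracy. Second, for Sobolev densities, we show that the attack forces the estimation rate at the geometric mean of the two sample sizes, and that a kernel test is an optimal defense. An algebraic example shows that the equivalence with learning fails for general classes of distributions.

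## 1 Introduction

Two-sample tests (TSTs) are useful in high dimensions because comparing two distributions is cheaper than learning them. Detecting a difference of size $\rho$ between Gaussian means in $\mathbb R^d$ takes about $\sqrt d/\rho^2$ samples, whereas estimating the means takes $d/\rho^2$. For $s$-smooth densities, the testing rate $n^{-2s/(4s+d)}$ is faster than the estimation rate $n^{-s/(2s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018).

However, TSTs are fragile. Xu et al. (2022) let an attacker read a pair $(S_{\mathbb P},S_{\mathbb Q})$ and move each point of $S_{\mathbb Q}$ by at most $\epsilon$, and they observed large losses of power. Their attack is called invisible because the moves are small. It generally changes the law of the sample, so an auditor who knows $\mathbb Q$ may expose it. We therefore ask:

> Can an attack defeat every TST while leaving the law of the attacked sample exactly unchanged?

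Such an attacker can only create dependence between the two samples, but this is enough. Draw means $a,b$ independently from $\mathcal N(0,I/\sqrt{mn})$, and give the two sample means the same standard Gaussian noise:
$$\bar x=a+Z/\sqrt m,\qquad \bar y=b+Z/\sqrt n. \tag{1}$$
Given $(a,b)$, each sample mean has its correct law. Yet a comparison of covariances shows that $(\bar x,\bar y)$ is distributed as for two independent samples with a common mean drawn from the same prior. A difference of squared length about $2d/\sqrt{mn}$ has disappeared. This paper determines how far the phenomenon extends.

First, we solve the Gaussian problem for every set of mean differences (Theorem 1). Up to a sharp constant, the set is detectable under attack exactly when it misses a convex acceptance region.

Then, we let the test know that both means lie in an arbitrary set $\Theta$. We show that every robust test yields an estimator on $\Theta$ (Theorem 2). The main tool is a single Gaussian observation that is a valid sample from two nearly independent parameters at once (Lemma 2).

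Next, we find the minimax rate for Sobolev densities with unequal sample sizes (Theorem 3) and attain it with a maximum mean discrepancy (MMD) test (Theorem 4).

Lastly, we give a class for which one observation per sample suffices for robust testing, while learning needs arbitrarily many (Proposition 1).

## 2 Two-Sample Tests

This section fixes the model. Notation is collected in Appendix A, and earlier work is discussed in Appendix C.

### 2.1 Problem Formulation

A *benign pair* consists of independent samples $S_{\mathbb P}\sim\mathbb P^m$ and $S_{\mathbb Q}\sim\mathbb Q^n$. A TST $\mathcal J$ maps a pair to a probability of rejecting $\mathcal H_0:\mathbb P=\mathbb Q$.

**Definition 1.** An *attack of budget $\epsilon$* is a randomized map $(S_{\mathbb P},S_{\mathbb Q})\mapsto\tilde S_{\mathbb Q}$ that moves each point of $S_{\mathbb Q}$ by at most $\epsilon$ in $\ell_\infty$. It may depend on $\mathbb P$, $\mathbb Q$ and $\mathcal J$. It is *perfectly invisible* if $\tilde S_{\mathbb Q}\sim\mathbb Q^n$.

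**Definition 2.** A TST is *$\epsilon$-robust* if it has level $\alpha$ on benign null pairs, and power at least $1-\beta$ against every alternative under every perfectly invisible attack of budget $\epsilon$.

The adversarial pair $(S_{\mathbb P},\tilde S_{\mathbb Q})$ is a coupling of $\mathbb P^m$ and $\mathbb Q^n$. Our defenses have power under all couplings, so they are $\infty$-robust. Our lower bounds use budgets that tend to zero. Except in Theorem 1 and Lemma 1, we take $\alpha=\beta=0.1$.

### 2.2 Test Statistics

For Gaussian data we use the sample means $\bar x$ and $\bar y$. For a kernel $k$ with mean embeddings $\mu_{\mathbb P},\mu_{\mathbb Q}$, let $\mathrm{MMD}=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$. We use the estimator of Gretton et al. (2012),
$$\widehat{\mathrm{MMD}}^2=\frac{\sum_{i\ne j}k(x_i,x_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{mn}.$$

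## 3 Perfectly Invisible Attacks Against TSTs

We first state the limits of testing under attack, and then describe how the attacks are built.

### 3.1 Theoretical Analysis

Let $\mathbb P=\mathcal N(a,I)$ and $\mathbb Q=\mathcal N(b,I)$ on $\mathbb R^d$, and put
$$\epsilon_n=2\sqrt{\log(20d)/n}.$$
Let $\gamma$ be the standard Gaussian measure and $z_\alpha$ the upper $\alpha$-quantile of $\mathcal N(0,1)$. For any nonempty set $\mathcal D\subset\mathbb R^d\setminus\{0\}$, define
$$N_\alpha(\mathcal D)=\inf\Big\{t>0:\ \sqrt{2/t}\,K\cap\mathcal D=\emptyset\ \text{ for some convex $K$ with }\gamma(K)\ge1-\alpha\Big\}.$$

**Theorem 1.** Let $0<\alpha<1/4$ and $0<\beta\le0.4$. Consider testing $a=b$ against $a-b\in\mathcal D$, with $b\in\mathbb R^d$ unknown.

(a) If an $\epsilon_n$-robust TST exists, then $\sqrt{mn}\ge(z_{2\alpha}/z_\alpha)^2N_\alpha(\mathcal D)$.

(b) If $m=n>(1+\sqrt2\,z_{\beta/2}/z_\alpha)^2N_\alpha(\mathcal D)$, then there is an $\infty$-robust TST that accepts when $\bar x-\bar y$ lies in a fixed convex set.

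The proof is in Appendix B.2.

**Remark 1.** For fixed $\beta$, both factors tend to one as $\alpha\to0$. Up to rounding, the sample complexity for $m=n$ is therefore $(1+o(1))N_\alpha(\mathcal D)$, uniformly over all $d$ and $\mathcal D$. For $\mathcal D=\{\Delta:\|\Delta\|\ge\rho\}$, we have $N_\alpha=2\chi^2_{d,1-\alpha}/\rho^2$. The benign $\chi^2$ test does much better because independent noise carries a small difference out of the acceptance region. The attack cancels that noise.

Theorem 1 treats the common location as unrestricted. If both means lie in a known set $\Theta$, a test can also use $\bar x+\bar y$. Moreover, $\Theta$ may contain nothing like the Gaussian prior in (1).

Let $n_{\rm test}(\rho)$ be the least $n=m$ for which an $\epsilon_n$-robust TST exists for $a=b\in\Theta$ against $a,b\in\Theta$ with $\|a-b\|\ge\rho$. Let $n_{\rm learn}(\rho)$ be the least sample size at which some estimator has error at most $\rho$ with probability at least $0.95$, for every mean in $\Theta$.

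**Theorem 2.** There is a universal constant $C$ such that, for every nonempty $\Theta\subset\mathbb R^d$ and every $\rho>0$,
$$n_{\rm test}(5\rho)\le n_{\rm learn}(\rho)\qquad\text{and}\qquad n_{\rm learn}(5\rho)\le C\log(ed)\,n_{\rm test}(\rho).$$

The proof is in Appendix B.3.

**Remark 2.** No convexity, symmetry or product structure is assumed. The theorem covers sparse vectors, low-rank matrices, manifolds and arbitrary finite codes. Without attacks, the ratio of the two sample sizes can be of order $\sqrt d$.

Next, we consider a non-parametric class. Let $\mathcal P_s$ consist of the densities $p\le2$ on the torus $[0,1)^d$ with $\sum_{z\in\mathbb Z^d}\|z\|^{2s}|\hat p(z)|^2\le1$. Testing *at separation $\rho$* means testing $p=q$ against $\|p-q\|_2\ge\rho$, with $p,q\in\mathcal P_s$. For $n\le m$, put
$$\rho_*=\max\Big\{n^{-\frac{2s}{4s+d}},\ \big(\sqrt{mn}\big)^{-\frac{s}{2s+d}}\Big\}.$$

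**Theorem 3.** Fix $s>0$ and $d$, and let $n\le m$. Assume either that $s>d/4$, or that $m\le n^\tau$ for a fixed $\tau<1+4s/d$. Put $\epsilon=(mn)^{-1/(4s+2d)}$. There is $c>0$ such that, for all large $n$, no TST is $\epsilon$-robust at separation $c\rho_*$.

The proof is in Appendix B.4.

**Remark 3.** Theorem 4 gives the matching upper bound. For $m=n$ and every $s$, the rate is that of density estimation. For $s>d/4$, a larger reference sample restores the benign rate exactly when $m\gtrsim n^{(4s+3d)/(4s+d)}$.

### 3.2 Generation of Adversarial Pairs

In the Gaussian model, any coupling of the sample means can be nearly realized with a small budget.

> **Algorithm 1 (Invisible translation).**
> **Input:** a benign pair, and a coupling $\pi$ of $\mathcal N(a,I/m)$ and $\mathcal N(b,I/n)$.
> 1. Draw $Y\sim\pi(\cdot\mid\bar x)$.
> 2. If $\|Y-\bar y\|_\infty\le\epsilon_n$, add $Y-\bar y$ to every point of $S_{\mathbb Q}$. Otherwise change nothing.

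**Lemma 1.** Algorithm 1 is perfectly invisible. If $\mathcal J$ is $\epsilon_n$-robust, then $\varphi(x,y)=\mathbb E[\mathcal J\mid\bar x=x,\bar y=y]$ satisfies $\mathbb E\varphi\le\alpha$ on benign null pairs. It also satisfies $\mathbb E_\pi\varphi\ge0.9-\beta$ for every alternative and every coupling $\pi$ of its sample means.

The proof is in Appendix B.1.

### 3.3 TST-Agnostic Couplings

None of our couplings depends on the TST. The one behind Theorem 2 comes from the following lemma.

**Lemma 2 (Common sample).** Let $F$ be a nonempty finite subset of a Euclidean ball of radius $R\ge1$. There are a probability measure $\mu$ on $F$ and a random triple $(A,X,B)$, with $A\sim\mu$ and $B\sim\mu$, such that:

1. $X\mid A\sim\mathcal N(A,I)$ and $X\mid B\sim\mathcal N(B,I)$;
2. the law of $(A,B)$ is within $0.01$ of $\mu\otimes\mu$ in total variation;
3. $\max_\theta\mu(\theta)\le\exp(CR^2\log(eR))/|F|$, for a universal $C$.

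The proof is in Appendix B.3.

**Remark 4.** Draw $a,b,\theta$ independently from $\mu$. Let $\bar x$ be a common sample of $a$ and $\theta$, and let $\bar y$ be a common sample of $b$ and $\theta$. Given $(a,b)$, this is nearly an attacked alternative. Given $\theta$, it is nearly a benign null pair. No test can respond correctly to both.

## 4 Defending TSTs

We give two simple defenses and then an optimal kernel defense.

### 4.1 Vanilla Defenses

If a reference sample can be kept from the attacker, it forms an exactly benign pair with $\tilde S_{\mathbb Q}$. Perfectly invisible attacks therefore do not transfer to a fresh reference sample, unlike the attack evaluated by Xu et al. (2022).

Otherwise, one can learn each distribution separately and compare the estimates. A union bound makes this valid under every coupling. Theorem 2 says that this defense is nearly optimal for Gaussian means. It is not optimal for every class.

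**Proposition 1.** For every $r\ge2$, there is a class of distributions at pairwise total variation distance at least $0.9$ with two properties. An $\infty$-robust TST of $\mathbb P=\mathbb Q$ against $\mathbb P\ne\mathbb Q$ exists with $m=n=1$. Learning to total variation error $0.4$ needs at least $r$ observations.

The proof is in Appendix B.6.

### 4.2 Robust Kernels for TSTs

**Theorem 4.** Let $2\le n\le m$. Suppose that the covariance operators of the kernel features under $\mathbb P$ and $\mathbb Q$ have Hilbert–Schmidt norm at most $h>0$ and trace at most $T$. Put
$$\omega=\frac{4h}{n}+\frac{2T}{\sqrt{mn}},$$
and reject when $\widehat{\mathrm{MMD}}^2>10\omega$. Under every coupling of the samples, this test has level $0.1$, and it has power at least $0.9$ when $\mathrm{MMD}^2\ge2500\,\omega$. With a Fourier projection kernel, it is $\infty$-robust on $\mathcal P_s$ at separation $C_{s,d}\,\rho_*$.

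The proof is in Appendix B.5.

**Remark 5.** The attack adds the trace term to the usual Hilbert–Schmidt term, so the optimal robust kernel is smoother than the optimal benign one. The level is retained even when null pairs are attacked.

## 5 Conclusions

An attack can leave each sample with exactly its correct law and still defeat every TST. For Gaussian means and smooth densities with equal sample sizes, it removes essentially all the advantage of testing over learning. Auditing the samples separately gives no protection.

The results have three limitations. We do not know whether the factor $\log(ed)$ in Theorem 2 is necessary. Theorem 3 omits the case $s\le d/4$ with $m\ge n^{1+4s/d-o(1)}$. Finally, the attacker knows $\mathbb P$ and $\mathbb Q$, and we do not claim that the constructions in Theorems 1 and 2 are computationally efficient.

## A Notation Table

| Notation | Description |
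|---|---|
| $m,n$ | Sizes of the reference sample and the attacked sample |
| $\alpha,\beta$ | Bounds on the Type I and Type II errors |
| $\gamma,\Phi$ | Standard Gaussian measure and distribution function |
| $\varphi$ | The test on sample means from Lemma 1 |
| TV, KL, MI | Total variation, relative entropy, mutual information |
| $c,C$ | Positive constants that may change between lines |

## B Theoretical Analysis

We use three known facts.

- **Gaussian isoperimetry** (Borell, 1975). If $\gamma(K)\ge\Phi(z)$, then the $t$-neighborhood of $K$ has measure at least $\Phi(z+t)$.
- **Contraction** (Caffarelli, 2000). A probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz map.
- **Gluing.** If the marginals of $(X,Y)$ are within $\delta_1,\delta_2$ of $\nu_1,\nu_2$ in TV, then its law is within $\delta_1+\delta_2$ of a coupling of $\nu_1$ and $\nu_2$. This follows by applying a maximal coupling to each coordinate.

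### B.1 Proof of Lemma 1

The vectors $Y$ and $\bar y$ are independent, each with law $\mathcal N(b,I/n)$. The event $E=\{\|Y-\bar y\|_\infty\le\epsilon_n\}$ is symmetric in them. Hence the new mean $Y\mathbf 1_E+\bar y\mathbf 1_{E^c}$ has the law of $\bar y$.

The centered observations of both samples are unchanged. They are independent of $(\bar x,\bar y,Y)$, and their law does not depend on $(a,b)$. Thus $\tilde S_{\mathbb Q}\sim\mathbb Q^n$, the function $\varphi$ does not depend on $(a,b)$, and the power under attack is at most $\mathbb E_\pi\varphi+\Pr(E^c)$. Finally, $\Pr(E^c)\le2de^{-n\epsilon_n^2/4}=0.1$. ∎

### B.2 Proof of Theorem 1

The next two lemmas adapt the softmax coupling of Hua et al. (2026) and the Gaussian splitting of Song (2026).

**Lemma 3.** Let $x_1,\dots,x_N\in\mathbb R^d$ and $\delta>0$. There are $G\sim\gamma$, a random label $U\in\{0,\dots,N\}$ and a convex set $K$ such that:

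1. each conditional law of $G$ given $U$ has a log-concave density relative to $\gamma$;
2. $\mathbb E[G\mid U=i]=x_i$ for $i\ge1$;
3. $K$ contains no $x_i$, and $\gamma(K^c)\le\Pr(U\ne0)+\delta$.

*Proof.* Put $\lambda=\log(N+1)/\delta$, $\ell_0=0$ and $\ell_i(y)=1+\langle v_i,y-x_i\rangle$. Choose $v_1,\dots,v_N$ to minimize
$$\mathbb E\log\sum_{i=0}^Ne^{\lambda\ell_i(G)}.$$
For each $i$, this is at least $\lambda\|v_i\|\,\mathbb E(g-\|x_i\|)_+$ with $g\sim\mathcal N(0,1)$. So a minimizer exists.

The functions $f_i=e^{\lambda\ell_i}/\sum_je^{\lambda\ell_j}$ are positive and log-concave. Draw $U$ with $\Pr(U=i\mid G)=f_i(G)$, which gives property 1. Stationarity in $v_i$ gives $\mathbb E[f_i(G)(G-x_i)]=0$. This is property 2, and it implies $\mathbb E\,\ell_U(G)=\Pr(U\ne0)$.

The convex function $\ell=\max_i\ell_i$ is nonnegative, and
$$\ell\le\frac1\lambda\log\sum_ie^{\lambda\ell_i}=\sum_if_i\ell_i+\frac1\lambda\sum_if_i\log\frac1{f_i}\le\sum_if_i\ell_i+\delta.$$
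Take $K=\{\ell<1\}$. Since $\ell(x_i)\ge1$, Markov's inequality gives property 3. ∎

**Lemma 4.** Let $W$ have a log-concave density relative to $\gamma$, and let $u,w>0$. There are coupled standard Gaussian vectors $Z,Z'$ with
$$uZ-wZ'\ \overset{d}{=}\ \sqrt{2uw}\,(W-\mathbb EW)+(u-w)G',$$
where $G'\sim\gamma$ is independent of $W$.

*Proof.* Let $B,B',B''$ be independent Brownian motions. By contraction, we may write $W=T(B_1)$ with $T$ 1-Lipschitz. Then $W-\mathbb EW=\int_0^1H_t\,dB_t$, where $H_t=\mathbb E[\nabla T(B_1)\mid B_t]$ has operator norm at most one.

The martingale $M_t=\sqrt{2uw}\int_0^tH\,dB+(u-w)B'_t$ has covariance rate
$$A=(u^2+w^2)I-2uwR,\qquad R=I-HH^\top,\quad 0\preceq R\preceq I.$$
Put $\Gamma=(uI-wR)A^+$, using the pseudoinverse. The matrices $A$, $R$ and $\Gamma$ are symmetric and commute. Since $(uI-wR)^2\preceq A$, we have $\Gamma A=uI-wR$ and $\Gamma A\Gamma\preceq I$. Define processes starting at zero by
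$$dZ_t=\Gamma\,dM_t+(I-\Gamma A\Gamma)^{1/2}dB''_t,\qquad Z'_t=(uZ_t-M_t)/w.$$
Their covariance rates are $I$ and $(u^2I-2u\Gamma A+A)/w^2=I$. By Lévy's characterization, each is a standard Brownian motion. Take $t=1$. ∎

*Proof of Theorem 1(a).* Put $u=m^{-1/2}$, $w=n^{-1/2}$ and $\kappa=\sqrt{2uw}$. Let $x_1,x_2,\dots$ be a dense sequence in $\mathcal D/\kappa$.

**Step 1: finitely many differences.** Apply Lemma 3 to $x_1,\dots,x_N$ with $\delta=1/N$, and call the resulting set $K_N$. Put $\Delta=\kappa\,\mathbb E[G\mid U]$, so that $\Delta\in\mathcal D$ when $U\ne0$. Given $U$, apply Lemma 4 to the conditional law of $G$. Then $Z$ and $Z'$ are each standard Gaussian given $U$, and
$$\Delta+uZ-wZ'\ \overset d=\ \kappa G+(u-w)G'\ \sim\ \mathcal N(0,(u^2+w^2)I).$$

Draw $b\sim\mathcal N(0,V^2I)$ independently, and set $a=b+\Delta$, $X=a+uZ$ and $Y=b+wZ'$. Given $(U,b)$, this is a coupling of the two sample means. Lemma 1 gives $\mathbb E\varphi(X,Y)\ge\frac12\Pr(U\ne0)$.

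For each fixed $z$, the TV distance between $\mathcal N(z,V^2I)$ and $\mathcal N(0,V^2I)$ tends to zero as $V\to\infty$. By dominated convergence, the law of $(X-Y,Y)$ is within $o(1)$ of
$$\mathcal N(0,(u^2+w^2)I)\otimes\mathcal N(0,V^2I).$$
The same holds for a benign null pair whose common mean has law $\mathcal N(0,V^2I)$. Therefore $\Pr(U\ne0)\le2\alpha$, and $\gamma(K_N)\ge1-2\alpha-1/N$.

**Step 2: all differences.** For $i\le N$, choose a unit vector $v_{i,N}$ with $K_N\subset\{y:\langle v_{i,N},y-x_i\rangle\le0\}$. Along a diagonal subsequence, $v_{i,N}\to v_i$ for every $i$. By dominated convergence, every finite intersection of the limiting half-spaces has measure at least $1-2\alpha$. So does their full intersection, and so does its interior $K$. The open convex set $K$ misses every $x_i$, and hence misses $\mathcal D/\kappa$.

**Step 3: adjusting the level.** The set $K$ contains the open centered ball of radius $z_{2\alpha}$. Otherwise a separating half-space would give $\gamma(K)<1-2\alpha$. Put $r=z_\alpha/z_{2\alpha}$. Then $rK=K+(r-1)K$ contains the $(z_\alpha-z_{2\alpha})$-neighborhood of $K$, so $\gamma(rK)\ge1-\alpha$ by isoperimetry. Since $(\kappa/r)(rK)$ misses $\mathcal D$, we obtain $N_\alpha(\mathcal D)\le2r^2/\kappa^2=r^2\sqrt{mn}$. ∎

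*Proof of Theorem 1(b).* Choose $t$ and $K$ as in the definition of $N_\alpha$, with $\sqrt{n/t}\ge1+\sqrt2z_{\beta/2}/z_\alpha$. We may take $K$ open. Accept when $\bar x-\bar y\in\sqrt{2/n}\,K$. This test has level $\alpha$.

Let $\Delta=a-b\in\mathcal D$. By separation, there is a unit vector $v$ with $\langle v,\Delta\rangle\ge\sqrt{2/t}\,h$, where $h=\sup_{y\in K}\langle v,y\rangle\ge z_\alpha$. Under any coupling, $\bar x-\bar y=\Delta+(Z-Z')/\sqrt n$ with $Z,Z'$ standard Gaussian. Acceptance requires
$$\langle v,Z'\rangle-\langle v,Z\rangle\ge\sqrt2\big(\sqrt{n/t}-1\big)h\ge2z_{\beta/2}.$$
By a union bound, this has probability at most $\beta$. ∎

### B.3 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Choose an integer $1\le L\le C\log(eR)$ with $2^{-L}LR^2\le2\cdot10^{-4}$. Let $W_\theta=\mathcal N(\theta,I/L)$. For a prior $\nu$ on $F$, let $\nu W$ be the resulting mixture and $\mathrm{MI}(\nu)$ the mutual information between input and output. Comparison with the Gaussian at the center of the ball gives $\mathrm{MI}(\nu)\le LR^2/2$.

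**Step 1: the prior.** Let $\mu$ maximize $\Psi(\nu)=H(\nu)-2\,\mathrm{MI}(\nu)$, where $H$ is Shannon entropy. For $\nu\ll\mu$,
$$\Psi(\nu)=\sum_\theta\nu(\theta)g(\theta)-\mathrm{KL}(\nu\|\mu)+2\,\mathrm{KL}(\nu W\|\mu W),$$
where $g(\theta)=\log(1/\mu(\theta))-2\,\mathrm{KL}(W_\theta\|\mu W)$. Near $\mu$, both divergences in the display are $O(\|\nu-\mu\|^2)$. Optimality therefore forces $g$ to equal the constant $\Psi(\mu)$ on the support of $\mu$. The inequality $\Psi(\nu)\le\Psi(\mu)$ now reads
$$\mathrm{KL}(\nu W\|\mu W)\le\tfrac12\mathrm{KL}(\nu\|\mu)\qquad\text{for all }\nu\ll\mu. \tag{2}$$
Comparison with the uniform prior gives
$$\log\frac1{\mu(\theta)}\ge g(\theta)=\Psi(\mu)\ge\log|F|-LR^2$$
on the support of $\mu$. This proves property 3.

**Step 2: the chain.** Draw $\theta_0\sim\mu$. For $i=1,\dots,L$, draw $X_i\sim W_{\theta_{i-1}}$, and then draw $\theta_i$ from the posterior of $\mu$ given $X_i$. Every $\theta_i$ has law $\mu$. Data processing, and (2) applied to the law of $\theta_i$ given $\theta_0$, yield
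$$\mathrm{MI}(\theta_0;\theta_{i+1})\le\mathrm{MI}(\theta_0;X_{i+1})\le\tfrac12\mathrm{MI}(\theta_0;\theta_i).$$
Since $\mathrm{MI}(\theta_0;\theta_1)\le LR^2/2$, we get $\mathrm{MI}(\theta_0;\theta_L)\le2\cdot10^{-4}$. Pinsker's inequality proves property 2 for $A=\theta_0$ and $B=\theta_L$.

**Step 3: the common sample.** The joint density of the chain is
$$\prod_{i=0}^L\mu(\theta_i)\prod_{i=1}^L\frac{W_{\theta_{i-1}}(X_i)\,W_{\theta_i}(X_i)}{(\mu W)(X_i)},$$
which is invariant under time reversal. The forward noises $X_i-\theta_{i-1}$ are IID $\mathcal N(0,I/L)$ and independent of $\theta_0$. By reversal, the backward noises $X_i-\theta_i$ are IID $\mathcal N(0,I/L)$ and independent of $\theta_L$. Telescoping gives
$$X:=\theta_0+\sum_{i=1}^L(X_i-\theta_{i-1})=\theta_L+\sum_{i=1}^L(X_i-\theta_i).$$
This proves property 1. ∎

*Proof of Theorem 2.* For the first inequality, estimate both means and reject when the estimates are more than $2\rho$ apart. Under any coupling, both errors are at most $\rho$ with probability at least $0.9$.

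For the second, let $n=n_{\rm test}(\rho)<\infty$. Multiply $\Theta$, $\rho$ and the data by $\sqrt n$, so that each sample mean has covariance $I$. Lemma 1 gives a test $\varphi$ of level $0.1$ with power at least $0.8$ under all couplings.

Let $F_0$ be a maximal subset of $\Theta$ with pairwise distances at least $\rho$. These distances are also at least one. Otherwise a benign alternative would be within $1/2$ of a null pair in TV, which contradicts the gap between level and power. In particular, $F_0$ is locally finite.

**Step 1: a packing bound.** Let $F$ be a nonempty intersection of $F_0$ with a ball of radius $R\ge1$, and apply Lemma 2. Let $\mathsf K(a,\theta)$ be the conditional law of the common sample given $(A,B)=(a,\theta)$. Draw $a,b,\theta$ independently from $\mu$. Given them, draw $X\sim\mathsf K(a,\theta)$ and $Y\sim\mathsf K(b,\theta)$ independently. Each of $(a,X,\theta)$ and $(b,Y,\theta)$ is within $0.01$ of the triple in Lemma 2 in TV.

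Given $\theta$, the vectors $X$ and $Y$ are independent. On average over $\theta$, each has a law within $0.01$ of $\mathcal N(\theta,I)$. Hence
$$\mathbb E\varphi(X,Y)\le0.12.$$

Given $(a,b)$, the law of $X$ depends only on $a$, and the law of $Y$ depends only on $b$. On average, these laws are within $0.01$ of $\mathcal N(a,I)$ and $\mathcal N(b,I)$. By gluing,
$$\mathbb E\varphi(X,Y)\ge0.8\Pr(a\ne b)-0.02.$$

It follows that $\max_\theta\mu(\theta)\ge\Pr(a=b)>1/2$. Property 3 of Lemma 2 gives $\log|F|\le CR^2\log(eR)$. For $R\ge d$, a volume comparison gives $\log|F|\le d\log(1+2R)\le2R^2$. Together, these bounds show that
$$\log|F|\le CR^2\log(ed)\qquad\text{for every }R\ge1. \tag{3}$$

**Step 2: an estimator.** Take $Mn$ observations, and output a point of $F_0$ nearest to their mean. Let $\theta_*\in F_0$ be within $\rho$ of the true mean. A point of $F_0$ at distance $r>4\rho$ from $\theta_*$ can be selected only if the noise in its direction is at least $r/2-\rho\ge r/4$. This has probability at most $e^{-Mr^2/32}$.

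Every such point has $r\ge1$. Summing over the shells $2^j\le r<2^{j+1}$ and using (3), the probability of an error above $5\rho$ is at most
$$\sum_{j\ge0}\exp\big(C4^{j+1}\log(ed)-M4^j/32\big).$$
This is below $0.05$ for $M=\lceil C'\log(ed)\rceil$ with a large universal $C'$. ∎

### B.4 Proof of Theorem 3

Fix a smooth nonzero function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. The next lemma converts one Gaussian observation into an IID sample.

**Lemma 5.** Let $\ell\ge0$ be an integer with $\ell\sigma^2\le1/16$. There is a Markov kernel that, for every $|a|\le1/4$, sends $\mathcal N(a,\sigma^2)$ to a law within $3e^{-1/(128\sigma^2)}$ in TV of $\ell$ IID draws from the density $1+a\psi$.

*Proof.* Let $g\sim\mathcal N(0,1)$. For $x\in\mathbb R$, points $y_1,\dots,y_\ell$ of the cube and $S\subset[\ell]$, define the real number
$$Z_S=\mathbb E_g\prod_{i\in S}\big(1+(x+\mathrm i\sigma g)\psi(y_i)\big).$$
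Then $\int Z_{[\ell]}\,dy=1$. If $x\sim\mathcal N(a,\sigma^2)$, rotation invariance in $\mathbb C$ gives $\mathbb E(x+\mathrm i\sigma g)^j=a^j$ for all $j$. Hence $\mathbb E_xZ_{[\ell]}=\prod_i(1+a\psi(y_i))$.

Gaussian integration by parts gives, for $i\in S$,
$$Z_S=(1+x\psi(y_i))Z_{S\setminus i}-\sigma^2\psi(y_i)\sum_{j\in S\setminus i}\psi(y_j)Z_{S\setminus\{i,j\}}.$$
If $|x|\le1/2$, induction on $|S|$ gives $Z_S\ge(\frac12-4\ell\sigma^2)Z_{S\setminus i}\ge\frac14Z_{S\setminus i}>0$. So the kernel can draw from the density $Z_{[\ell]}$ when $|x|\le1/2$. Otherwise it draws uniformly.

For complex $z$, we have $\int|1+z\psi|\le(1+|z|^2)^{1/2}$. Therefore $\int|Z_{[\ell]}|\,dy\le2e^{x^2/(32\sigma^2)}$. Write $x=a+\sigma\xi$. If $|x|>1/2$, then $|x|\le2\sigma|\xi|$ and $|\xi|>1/(4\sigma)$. The $L^1$ error is thus at most
$$3\,\mathbb E\big[e^{\xi^2/8};\,|\xi|>1/(4\sigma)\big]\le3\sqrt2\,e^{-1/(128\sigma^2)}.$$
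The TV distance is half the $L^1$ error. ∎

*Proof of Theorem 3.* Split the torus into $M=J^d$ cubes of side $1/J$. Let $\psi_j$ be the copy of $\psi$ on cube $j$, with the same height, and put $p_a=1+\sum_ja_j\psi_j$. Then
$$\|p_a-p_b\|_2^2=\|\psi\|_2^2\,\|a-b\|^2/M.$$
The Sobolev sum of $p_a$ is at most $CJ^{2s}\|a\|^2/M$. For integer $s$ this follows by differentiation, and for other $s$ by interpolation. Hence $p_a\in\mathcal P_s$ whenever
$$\|a\|_\infty\le1/4\qquad\text{and}\qquad\|a\|^2/M\le c_0J^{-2s}. \tag{4}$$

**The first term.** This is Ingster's argument and needs no attack. Take $J=\lceil n^{2/(4s+d)}\rceil$, $p=1$ and $q=p_b$, with independent random signs $b_j=\pm t$ and $t=cJ^{-s}$. The $\chi^2$ divergence of the mixture from the uniform null is at most $\exp(n^2t^4/(2M))-1\le e^{c^4/2}-1$. For small $c$, no test has the required level and power.

**The second term.** Suppose that this term is the larger one, and take $J=\lceil(mn)^{1/(4s+2d)}\rceil$. Either hypothesis of the theorem then gives $M\le Cn^{1-\delta}$ for a fixed $\delta>0$. For a small constant $r\in(0,1)$, put
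$$\sigma_1^2=\frac{M}{32m},\qquad\sigma_2^2=\frac M{32n},\qquad v=r\sigma_1\sigma_2\asymp rJ^{-2s}.$$
Generate $(X,Y)=(a+\sigma_1Z,\ b+\sigma_2Z')$, with $Z,Z'$ standard and jointly Gaussian in $\mathbb R^M$ and independent of $(a,b)$, in one of two ways:

- *Null:* $a=b\sim\mathcal N(0,vI)$, and $Z,Z'$ are independent.
- *Alternative:* $a,b\sim\mathcal N(0,vI)$ are independent, and $\mathbb E[ZZ'^\top]=rI$.

The two laws of $(X,Y)$ are identical, since they are centered Gaussians with the same covariance. For small $r$, both $a$ and $b$ satisfy (4) with probability $1-o(1)$. Under the alternative, we also have $\|p_a-p_b\|_2^2\ge v\|\psi\|_2^2\ge c^2\rho_*^2$ with probability $1-o(1)$.

Now give the $m+n$ observations independent uniform cube labels. By Chernoff's bound, with probability $1-o(1)$, every cube receives at most $2m/M$ labels from the first sample and at most $2n/M$ from the second. On this event, use Lemma 5 to generate the positions in cube $j$ from $X_j$ for the first sample, and from $Y_j$ for the second. Otherwise use uniform positions within the cubes.

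This procedure does not use $(a,b)$, so its output has the same law under the null and the alternative. For parameters satisfying (4), the total error from Lemma 5 is at most $6Me^{-n/(4M)}=o(1)$.

Under the null, given such a parameter, the output is within $o(1)$ of a benign null pair. A TST of level $0.1$ therefore rejects with probability at most $0.1+o(1)$.

Under the alternative, condition on $(a,b)$ and on all labels, and apply gluing. After a change of probability $o(1)$, each sample has exactly its correct conditional law. The first sample then has law $p_a^m$ and is independent of the labels of the second. The second has law $p_b^n$.

An attacker realizes this coupling by keeping the labels of $S_{\mathbb Q}$ and redrawing the positions from their conditional law given $S_{\mathbb P}$ and those labels. This attack is perfectly invisible and has budget $1/J\le\epsilon$. An $\epsilon$-robust TST therefore rejects with probability at least $0.9-o(1)$, a contradiction. ∎

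### B.5 Proof of Theorem 4

Let $\Delta=\mu_{\mathbb P}-\mu_{\mathbb Q}$, and let $\xi_i,\zeta_j$ be the centered features of the two samples, with averages $\bar\xi,\bar\zeta$. Expanding the statistic gives
$$\widehat{\mathrm{MMD}}^2-\|\Delta\|^2=2\langle\Delta,\bar\xi-\bar\zeta\rangle+U_{\mathbb P}+U_{\mathbb Q}-2\langle\bar\xi,\bar\zeta\rangle.$$
Here $U_{\mathbb P}$ is the average of $\langle\xi_i,\xi_j\rangle$ over $i\ne j$, and $U_{\mathbb Q}$ is defined likewise.

Each sample is IID, so
$$\mathbb EU_{\mathbb P}^2\le\frac{2h^2}{m(m-1)},\qquad\mathbb E\langle\Delta,\bar\xi\rangle^2\le\frac{h\|\Delta\|^2}m,\qquad\mathbb E\|\bar\xi\|^2\le\frac Tm,$$
with the same bounds for $\mathbb Q$ and $n$. By Cauchy–Schwarz, under every coupling,
$$\mathbb E\big|\widehat{\mathrm{MMD}}^2-\|\Delta\|^2\big|\le2\|\Delta\|\sqrt\omega+\omega.$$
Markov's inequality gives the level. If $\|\Delta\|^2\ge2500\omega$, acceptance requires a deviation of at least $\|\Delta\|^2/2$. Its probability is at most $4/50+2/2500<0.1$.

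For $\mathcal P_s$, take $k(x,y)=\sum_{0<\|z\|\le J}\cos(2\pi\langle z,x-y\rangle)$. This kernel has at most $(3J)^d$ features, which are orthonormal in $L^2$. Since $p,q\le2$, their covariance is at most $2I$. We may therefore take $h=2(3J)^{d/2}$ and $T=2(3J)^d$. Also, $\mathrm{MMD}^2\ge\|p-q\|_2^2-4J^{-2s}$. The test succeeds when
$$\|p-q\|_2^2\ge C\Big(J^{-2s}+\frac{J^{d/2}}n+\frac{J^d}{\sqrt{mn}}\Big).$$
With $J=\min\{n^{2/(4s+d)},(mn)^{1/(4s+2d)}\}$, each of the three terms is at most $\rho_*^2$. ∎

### B.6 Proof of Proposition 1

Put $D=r(r+1)/2$ and $N=40D$. Choose $u_1,\dots,u_N\in\mathbb R^r$ with two properties:

- Any $r$ of them are linearly independent.
- For any $D$ pairwise disjoint index sets $\{i,j\}$, with $i=j$ allowed, the matrices $u_iu_j^\top+u_ju_i^\top$ span the symmetric matrices.

A generic choice works because each relevant determinant is a nonzero polynomial. For the second property, this is seen by setting $u_i=u_j$ within each pair and using a basis of rank-one symmetric matrices.

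For a symmetric matrix $A$, let $\mathbb P_A$ be the law of $(i,Au_i)$ with $i$ uniform on $[N]$. Distinct matrices agree on fewer than $r$ of the $u_i$, so their laws are at TV distance at least $0.9$.

Given observations $(i,x)$ from $\mathbb P_A$ and $(j,y)$ from $\mathbb P_{A'}$, accept when $\langle u_j,x\rangle=\langle u_i,y\rangle$. This is the condition $u_j^\top(A-A')u_i=0$, which always holds under the null. If $A\ne A'$, a maximal disjoint family of accepting pairs has fewer than $D$ members. Its fewer than $2D$ indices meet every accepting pair. Under any coupling, the acceptance probability is therefore at most $4D/N=0.1$.

Finally, give $A$ a nondegenerate Gaussian prior. After fewer than $r$ observations, some $w\ne0$ is orthogonal to all the observed $u_i$. The direction $ww^\top$ is then unconstrained, so the posterior has no atoms. A TV ball of radius $0.4$ contains at most one member of the class. Every estimator therefore has average success probability zero. ∎

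## C Related Works

**Attacks on tests.** The threat model and the goal of a TST-agnostic attack come from Xu et al. (2022). Canonne et al. (2023) and Schrab and Kim (2025) obtain optimal tests when a limited number of observations are replaced. Smirnov (2024) constructs perturbations that preserve the law of one Gaussian sample, in order to show that they cannot be detected. In our setting a law-preserving perturbation is used to conceal a real difference between two distributions.

**Dependent samples.** The closest testing result we know is arXiv:2612.23593, on hidden pairing between the samples. It gives a uniformly valid kernel test and the rate $N^{-1/2}$ in kernel mean distance, with a two-point lower bound that uses independent samples. Our lower bounds come from the dependence itself. They identify its cost in dimension and smoothness, and they apply to arbitrary Gaussian parameter sets.

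**Sums of Gaussian vectors.** Theorem 1 uses tools from the solution of Talagrand's convexity problem. Softmax couplings with log-concave conditional laws are from Hua et al. (2026), and the case $u=w$ of Lemma 4 follows from Song (2026). The duality between meeting large convex sets and supporting dominated laws appears in Dadush et al. (2019) and, at the optimal scale, in Ercan (2026). Lemma 3 is a version of that duality which tracks the probability of the alternative. Our contribution here is the characterization of two-sample testing, including the role of $\sqrt{mn}$. These tools match the law of $\bar x-\bar y$. Theorem 2 must match the joint law of both means, which is why it needs Lemma 2.

**Other tools.** The chain in Lemma 2 is the proximal sampler (Lee et al., 2021). Its telescoping identity is a discrete analogue of the forward–backward decomposition of Lyons and Zheng (1988). The choice of prior uses the variational view of strong data processing in Anantharam et al. (2013). Estimation from local packing bounds goes back to Le Cam (1973). In Lemma 5, positivity follows from the recursion of Heilmann and Lieb (1972), and signed kernels were used for statistical reductions by Lou et al. (2024).
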